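# VERTICAL TANGENT VECTORS AND THE NECESSITY OF THE UPPER LIPSCHITZ-LIKE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen and Yao [Taiwanese J. Math. 12 (2008), 1293-1302] estimated the vertical vectors in the contingent cone to the graph of an upper Lipschitz-like (calm) multifunction, and suggested that this assumption cannot be weakened. The converse problem is studied here for multifunctions that take a prescribed closed value $S$ at the base point and satisfy such an estimate at every point of $S$. For $S\subset\mathbb R^m$, the sets on which calmness can fail are determined exactly. If $S$ is also convex, they are the closed nowhere dense subsets of its boundary. For finite-dimensional nonlinear, second-order cone and semidefinite constraint systems with $C^1$ data, Guignard's qualification at all feasible points is shown to imply a local error bound on an open dense part of the boundary of the feasible set. For a closed convex set $S$ in a separable Banach space, the failure set is always nowhere dense in the boundary if and only if $S$ has interior points relative to a closed affine subspace of finite codimension containing it.

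*Mathematics Subject Classification*: 49J53, 54C60, 90C31.

*Key words and phrases*: Multifunction, Vertical tangent vector, Calmness, Constraint qualification, Error bound, Baire category.

## 1. INTRODUCTION

Let $F:X\rightrightarrows Y$ be a multifunction between real normed spaces and let $x_0\in X$. Throughout the paper, the value $S:=F(x_0)$ is closed, nonempty and different from $Y$. Its boundary is denoted by $\partial S$. The contingent cone and the Clarke tangent cone to a set $\Omega$ at $z\in\Omega$ are

$$T_\Omega(z)=\Big\{v:\ \liminf_{t\to0^+}\frac{\operatorname{dist}(z+tv,\Omega)}t=0\Big\},\qquad C_\Omega(z)=\Big\{v:\ \lim_{t\to0^+,\ \Omega\ni z'\to z}\frac{\operatorname{dist}(z'+tv,\Omega)}t=0\Big\}.$$

The set $\Omega$ is *Clarke regular* at $z$ when these cones coincide. For $y\in S$, the *vertical vectors* of the contingent cone to the graph of $F$ are described by

$$V(y):=\{v\in Y:\ (0,v)\in T_{\operatorname{gph}F}(x_0,y)\}.$$

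One always has $T_S(y)\subset V(y)$.

The multifunction $F$ is *upper Lipschitz-like*, or *calm*, at $(x_0,y)$ if there is $\ell>0$ such that

$$\operatorname{dist}(w,S)\le\ell\|x-x_0\|\quad\text{for all }(x,w)\in\operatorname{gph}F\text{ near }(x_0,y).\tag{1.1}$$

Let $\Sigma(F)$ be the set of points $y\in S$ at which this fails. It is a closed subset of $\partial S$. A point $y$ belongs to it if and only if there is a sequence with

$$(x_k,w_k)\in\operatorname{gph}F,\quad w_k\notin S,\quad w_k\to y,\quad \frac{\|x_k-x_0\|}{\operatorname{dist}(w_k,S)}\to0.\tag{1.2}$$

Yen and Yao [14, Proposition 2.3] proved that every $y\in S\setminus\Sigma(F)$ satisfies

$$V(y)\subset\overline{\operatorname{cone}}\,(S-y).\tag{1.3}$$

In fact, (1.1) gives the stronger formula

$$V(y)=T_S(y)\tag{1.4}$$

(see [3, 8]), and hence also

$$V(y)\subset\overline{\operatorname{co}}\;T_S(y).\tag{1.5}$$

For a constraint system with perturbed right-hand side, (1.1) is a local error bound, (1.4) is Abadie's constraint qualification, and (1.5) is Guignard's. When $S$ is convex, the three relations (1.3)-(1.5) are the same.

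It is suggested in [14] that no weaker assumption than (1.1) will do for (1.3). At a single point, (1.1) is certainly not necessary. For instance,

$$F(x)=\{(\xi,\eta)\in\mathbb R^2:\ \eta\le\min(\xi^2,\sqrt{|x|})\}$$

satisfies (1.3) at $x_0=0$, $y=0$, although $0\in\Sigma(F)$. In this example, however, (1.3) fails at all other points of $\partial S$. This leads to the following question.

*If the estimate for vertical vectors holds at every point of $S$, must $F$ be upper Lipschitz-like at some boundary point of $S$, and which sets can occur as $\Sigma(F)$?*

The closest earlier results concern convex data. Li [10] proved that, for finitely many differentiable convex inequalities, Abadie's qualification at all feasible points is equivalent to local error bounds. For convex multifunctions, calmness has been characterized by strengthened qualifications that hold with one constant on a neighborhood; see Zheng and Ng [15] and Wei, Yao and Zheng [13]. The examples of Bauschke, Borwein and Tseng [2] show that the unstrengthened condition does not suffice, even for intersections of convex sets in $\mathbb R^m$. We know of no earlier result on how much of (1.1) it does imply.

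Our aim is to answer the question for every closed set $S\subset\mathbb R^m$ and each of the relations (1.3)-(1.5), and for every closed convex set $S$ in a separable Banach space as far as the alternative "nowhere dense or everything" is concerned. Nothing is assumed about the other values of $F$, and no uniform constants are required. In $\mathbb R^m$ the answer is governed by a geometric property of $S$, which we call tightness. For (1.4), convex sets, Lipschitz manifolds and some planar Cantor sets have this property, while the middle-thirds Cantor set does not. For (1.5), tightness amounts generically to Clarke regularity. The category argument that we use is Choquet's comparison of contingent and paratingent cones [6, 12].

Sect. 2 describes the possible sets $\Sigma(F)$ in $\mathbb R^m$. Sect. 3 identifies tight points and treats constraint systems. Sect. 4 deals with convex values in Banach spaces. Unless stated otherwise, the words *meagre*, *residual* and *nowhere dense* refer to the complete metric space $\partial S$.

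## 2. THE SET WHERE THE UPPER LIPSCHITZ-LIKE PROPERTY FAILS

The first lemma is a form of Choquet's theorem [6] (see also [12] and [1, Chapter 4]). We include the short proof.

**Lemma 2.1.** *Let $Y$ be separable and $A\subset S$. Every $y\in A$ outside a set that is meagre in $A$ has the following property. If $p_k\in A$, $p_k\to y$, $t_k\to0^+$, $(x_k,w_k)\in\operatorname{gph}F$ and*

$$t_k^{-1}(x_k-x_0,\ w_k-p_k)\to(0,v),$$

*then $v\in V(y)$.*

*Proof.* Let $(e_i)$ be dense in $Y$. The sets

$$U_{ij}=\big\{p\in A:\ \operatorname{dist}\big((x_0,p+te_i),\operatorname{gph}F\big)<t/j\ \text{ for some }t\in(0,1/j)\big\}$$

are open in $A$, so their boundaries in $A$ are nowhere dense in $A$. Let $y$ avoid all these boundaries. Given $j$, choose $i$ with $\|e_i-v\|<1/j$. Then $p_k\in U_{ij}$ for large $k$, and therefore $y\in U_{ij}$. Thus $\operatorname{dist}((x_0,y+tv),\operatorname{gph}F)<2t/j$ for some $t\in(0,1/j)$. Since $j$ is arbitrary, $v\in V(y)$. ∎

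In the rest of this section and in Sect. 3, $Y=\mathbb R^m$ with the Euclidean norm. The space $X$ remains arbitrary.

**Definition 2.2.**

(1) A *cone field* assigns to each $y\in\partial S$ a closed cone $H(y)\supset T_S(y)$, in such a way that $y\mapsto\operatorname{dist}(v,H(y))$ is a Borel function for every $v$.

(2) A point $y\in\partial S$ is *tight* for $H$ if there is $\varepsilon>0$ such that, for every $w\notin S$ with $\|w-y\|<\varepsilon$, some $p\in\partial S$ satisfies

$$\varepsilon\|w-p\|\le\operatorname{dist}(w,S)\quad\text{and}\quad\operatorname{dist}(w-p,H(y))\ge\varepsilon\|w-p\|.\tag{2.1}$$

The set of tight points is denoted by $\Theta_H$.

Thus tightness means that every nearby point outside $S$ is seen, from a comparably close boundary point, in a direction well away from $H(y)$. It involves only $S$ and $H$.

The relations (1.3), (1.4) and (1.5) say that $V(y)\subset H(y)$ for, respectively,

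$$H_{\rm cone}(y)=\overline{\operatorname{cone}}\,(S-y),\qquad H_{\rm tan}(y)=T_S(y),\qquad H_{\rm co}(y)=\overline{\operatorname{co}}\;T_S(y).$$

These are cone fields. Indeed, $\operatorname{dist}(v,H_{\rm cone}(\cdot))$ is upper semicontinuous. The inequality $\operatorname{dist}(v,T_S(y))\le r$ defines a $G_\delta$ set of points $y$, since it says that for each $j$ there are $t\in(0,1/j)$ and $v'$ with $\|v'-v\|\le r$ and $\operatorname{dist}(y+tv',S)<t/j$. Finally, taking closed convex hulls preserves measurability of multifunctions into $\mathbb R^m$ [11, Chapter 14].

A real Borel function on a metric space has a continuous restriction to some residual set [9, Theorem 8.38]. Apply this to $\operatorname{dist}(v,H(\cdot))$ for $v$ in a countable dense set, and recall that these functions are 1-Lipschitz in $v$. We obtain a residual set $R\subset\partial S$ such that

$$\max_{\|v\|=1}\big|\operatorname{dist}(v,H(y'))-\operatorname{dist}(v,H(y))\big|\to0\quad\text{as }R\ni y'\to y\in R.\tag{2.2}$$

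**Theorem 2.3.** *Let $S\subset\mathbb R^m$ and let $H$ be a cone field.*

(i) *For every multifunction $F$ with $F(x_0)=S$, the set*

$$\{y\in\Sigma(F)\cap\Theta_H:\ V(y)\subset H(y)\}$$

*is meagre.*

(ii) *Let $N\subset\partial S$ be a closed set such that $N\cap\Theta_H$ is meagre. Then there is a 1-Lipschitz function $\varphi:\mathbb R^m\to[0,\infty)$ with zero set $S$ such that the multifunction*

$$F(x)=\{w:\ \varphi(w)\le x\},\qquad x\in\mathbb R,\quad x_0=0,\tag{2.3}$$

*satisfies $V(y)\subset H(y)$ for all $y\in\partial S$, and $\Sigma(F)=N$.*

*Proof.* (i) Let $y\in\Sigma(F)\cap\Theta_H$ have the property in Lemma 2.1 with $A=\partial S$. Take $(x_k,w_k)$ as in (1.2). For large $k$, choose $p_k$ satisfying (2.1) with $w=w_k$, and put $t_k=\|w_k-p_k\|$. Then

$$\operatorname{dist}(w_k,S)\le t_k\le\varepsilon^{-1}\operatorname{dist}(w_k,S).$$

Hence $t_k\to0$, $p_k\to y$ and $(x_k-x_0)/t_k\to0$. Along a subsequence, $(w_k-p_k)/t_k$ converges to a vector $v$ with $\operatorname{dist}(v,H(y))\ge\varepsilon$. By Lemma 2.1, $v\in V(y)$, so $V(y)\not\subset H(y)$.

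(ii) If $N=\emptyset$, take $\varphi=\operatorname{dist}(\cdot,S)$. Suppose that $N\ne\emptyset$. Choose closed nowhere dense sets $B_1\subset B_2\subset\cdots$ in $\partial S$ whose union covers both $\partial S\setminus R$ and $N\cap\Theta_H$. Let $(z_k)$ be a sequence in $N$ having every point of $N$ as a cluster point. By Baire's theorem there are points

$$y_k\in\partial S\setminus\bigcup_jB_j,\qquad\|y_k-z_k\|<1/k.$$

Define $\rho_k>0$ by

$$\rho_k=\min\{1,\operatorname{dist}(y_k,B_k)\}\ \text{ if }y_k\in N,\qquad \rho_k=\min\{1,\operatorname{dist}(y_k,N)\}\ \text{ if }y_k\notin N.$$

Choose $w_k\notin S$ with $\|w_k-y_k\|<\rho_k/k$. When $y_k\in N$, the point $y_k$ is not tight. Using the failure of Definition 2.2(2) with $\varepsilon=\rho_k/k$, we can then choose $w_k$ so that, in addition,

$$p\in\partial S,\ \ \|w_k-p\|\le k\operatorname{dist}(w_k,S)\ \Longrightarrow\ \operatorname{dist}(w_k-p,H(y_k))\le\frac{\|w_k-p\|}k.\tag{2.4}$$

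The set of cluster points of $(w_k)$ is exactly $N$. Put $S'=S\cup\{w_k:k\ge1\}$. We claim that

$$T_{S'}(y)\subset H(y)\quad\forall y\in\partial S.\tag{2.5}$$

Let $v$ be a unit vector in $T_{S'}(y)\setminus T_S(y)$. Along a subsequence, to which we restrict $k$, we have $w_k\to y$ and $(w_k-y)/\|w_k-y\|\to v$. In particular, $y\in N$ and $y_k\to y$. Since $v\notin T_S(y)$, there is $c>0$ such that

$$\|w_k-y\|\le c\operatorname{dist}(w_k,S)\le c\|w_k-y_k\|$$

for large $k$. Consequently, for large $k$,

$$\|y-y_k\|\le(c+1)\rho_k/k<\rho_k.$$

As $y\in N$, the definition of $\rho_k$ forces $y_k\in N$, and then $y\notin B_k$. The sets $B_k$ increase, so $y$ belongs to none of them. Hence $y\in R$. For large $k$ we may take $p=y$ in (2.4), which gives $\operatorname{dist}(v,H(y_k))\to0$. Since $y_k\in R$, (2.2) yields $v\in H(y)$. This proves (2.5).

Now set $\varepsilon_k=\operatorname{dist}(w_k,S)/k$ and

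$$\varphi(w)=\min\Big\{\operatorname{dist}(w,S),\ \inf_k\big(\|w-w_k\|+\varepsilon_k\big)\Big\}.$$

This function is 1-Lipschitz. Its zero set is $S$, because $\varepsilon_k>0$ and all cluster points of $(w_k)$ lie in $S$. From $\varphi\ge\operatorname{dist}(\cdot,S')$ and (2.5) we get $V(y)\subset T_{S'}(y)\subset H(y)$ on $\partial S$.

For each $y\in N$, a subsequence of $(\varepsilon_k,w_k)$ satisfies (1.2). Near each $y\in S\setminus N$ we have $\varphi=\operatorname{dist}(\cdot,S)$, so (1.1) holds there. Thus $\Sigma(F)=N$. ∎

**Corollary 2.4.** *Let $S\subset\mathbb R^m$ and let $H$ be a cone field. Consider all multifunctions $F$ with $F(x_0)=S$ and $V(y)\subset H(y)$ for every $y\in\partial S$.*

(i) *The sets $\Sigma(F)$ are exactly the closed sets $N\subset\partial S$ for which $N\cap\Theta_H$ is meagre.*

(ii) *All the sets $\Sigma(F)$ are nowhere dense if and only if $\Theta_H$ is residual.*

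(iii) *One of the sets $\Sigma(F)$ equals $\partial S$ if and only if $\Theta_H$ is meagre.*

*Proof.* Assertions (i) and (iii) follow at once from Theorem 2.3. If $\Theta_H$ is residual, then $\Sigma(F)$ is closed and meagre, hence nowhere dense.

For the converse, let $y\in R$ be tight with constant $\varepsilon$. By (2.2), all points of $R$ close to $y$ are tight with constant $\varepsilon/2$. Hence $\Theta_H\cap R=O\cap R$ for an open subset $O$ of $\partial S$. If $\Theta_H$ is not residual, then $O$ is not dense. The closed set $N=\partial S\setminus O$ then has nonempty interior in $\partial S$, and $N\cap\Theta_H\subset\partial S\setminus R$ is meagre. Apply (i). ∎

The contingent cone to the graph cannot be replaced here by the intermediate or the Clarke tangent cone.

**Example 2.5.** Let $F:\mathbb R\rightrightarrows\mathbb R$ have the graph $\{(0,0)\}\cup\{(4^{-k},2^{-k}):k\ge1\}$, and let $x_0=0$. The only point of $S=\{0\}$ is tight for each of the three fields. A nonzero intermediate tangent vector at the origin would require points of the graph with norm $(1+o(1))r$ for all small $r$, and there are none. Thus the intermediate and Clarke cones are trivial, and the estimates of [14, Corollary 2.4] hold. Nevertheless, $\Sigma(F)=S$.

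## 3. TIGHT POINTS AND CONSTRAINT SYSTEMS

The following test is immediate from Definition 2.2 and compactness of the unit sphere. A point $y\in\partial S$ is tight for $H$ provided that, whenever $w_k\to y$, $w_k\notin S$, and $p_k$ is a point of $S$ nearest to $w_k$, no cluster point of

$$v_k=\frac{w_k-p_k}{\|w_k-p_k\|}\tag{3.1}$$

belongs to $H(y)$.

**Proposition 3.1.** *Let $S\subset\mathbb R^m$ and $y\in\partial S$.*

(i) *If $S$ is Clarke regular at $y$, then $y$ is tight for $H_{\rm tan}$ and $H_{\rm co}$.*

(ii) *Suppose that, in suitable orthonormal coordinates, $S$ coincides near $y$ with the graph of a Lipschitz map $f:\mathbb R^j\to\mathbb R^{m-j}$, $j<m$, or with the epigraph of a Lipschitz function $f$ on $\mathbb R^{m-1}$. Then $y$ is tight for $H_{\rm tan}$.*

*Proof.* (i) Both cones equal $C_S(y)$. In the notation of (3.1), put $t_k=\|w_k-p_k\|$. For $c\in C_S(y)$,

$$t_k=\operatorname{dist}(w_k,S)\le t_k\|v_k-c\|+\operatorname{dist}(p_k+t_kc,S)=t_k\|v_k-c\|+o(t_k).$$

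So $c$ is not a cluster point of $(v_k)$.

(ii) For $w=(w^1,w^2)\notin S$ near $y$, take $p=(w^1,f(w^1))$. Then $\|w-p\|\le(1+\operatorname{Lip}f)\operatorname{dist}(w,S)$. The direction of $w-p$ is a unit vector with zero first component, and it points downward in the case of an epigraph. These unit vectors form a compact set disjoint from $T_S(y)$. ∎

Convex sets are Clarke regular, and the three fields coincide for them. We therefore obtain the following converse to [14, Proposition 2.3].

**Corollary 3.2.** *Let $S=F(x_0)\subset\mathbb R^m$ be convex. For all $y\in\partial S$ outside a meagre set, (1.3) holds if and only if $F$ is upper Lipschitz-like at $(x_0,y)$. As $F$ ranges over the multifunctions with value $S$ that satisfy (1.3) at every point of $S$, the set $\Sigma(F)$ ranges over all closed nowhere dense subsets of $\partial S$.*

In particular, $\Sigma(F)$ can have positive surface measure when $S$ is a ball in $\mathbb R^m$, $m\ge2$. The conclusion is one of category and not of measure.

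For the relation (1.5), the sufficient condition of Proposition 3.1(i) is generically necessary.

**Theorem 3.3.** *Let $S\subset\mathbb R^m$. Outside a meagre set, a point of $\partial S$ is tight for $H_{\rm co}$ if and only if $S$ is Clarke regular at that point. Consequently, the following are equivalent:*

(i) *$\Sigma(F)$ is nowhere dense for every $F$ with $F(x_0)=S$ that satisfies (1.5) at all points of $S$;*

(ii) *$S$ is Clarke regular on a residual subset of $\partial S$.*

*Proof.* Apply Lemma 2.1 to the constant multifunction with value $S$ and to $A=\partial S$. By compactness of the unit sphere, every $y\in\partial S$ outside a meagre set satisfies

$$\operatorname{dist}(q-p,T_S(y))=o(\|q-p\|)\quad\text{as }q,p\to y,\quad q\in S,\ p\in\partial S.\tag{3.2}$$

Suppose that $S$ is not Clarke regular at such a point. Choose a unit vector $v\in T_S(y)\setminus C_S(y)$. There are $\delta>0$, points $q_k\to y$ in $S$ and numbers $t_k\to0^+$ such that $w_k=q_k+t_kv$ satisfies $\operatorname{dist}(w_k,S)\ge\delta t_k$. For every $p\in\partial S$,

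$$\|q_k-p\|\le\|w_k-p\|+t_k\le(1+\delta^{-1})\|w_k-p\|.$$

Since $H_{\rm co}(y)$ is a convex cone containing $v$ and $T_S(y)$, we also have

$$\operatorname{dist}(w_k-p,H_{\rm co}(y))\le\operatorname{dist}(q_k-p,T_S(y)).$$

Fix $\varepsilon>0$. The points $p\in\partial S$ with $\varepsilon\|w_k-p\|\le\operatorname{dist}(w_k,S)$ tend to $y$ uniformly as $k\to\infty$. By (3.2) and the last two inequalities, for large $k$ none of them satisfies the second condition in (2.1). So $y$ is not tight.

The remaining assertions follow from Proposition 3.1(i) and Corollary 2.4(ii). ∎

For (1.3) and (1.4), tightness does not require any manifold structure.

**Example 3.4.** Let $a_0=(0,0)$, $a_1=(1,0)$, $a_2=(0,1)$. Let $S\subset\mathbb R^2$ be the self-similar Cantor set generated by the maps $w\mapsto a_i+\lambda(w-a_i)$. We show that, for small $\lambda>0$, every point of $S=\partial S$ is tight for $H_{\rm cone}$, and hence for $H_{\rm tan}$. The constants $c_i>0$ below do not depend on $\lambda$.

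The cubic $P(\xi,\eta)=\xi\eta(\xi+\eta)$ vanishes on the vectors $a_i-a_l$. The difference of two distinct points of $S$ has the form $\lambda^j(a_i-a_l+O(\lambda))$ with $i\ne l$. Therefore

$$|P(v)|\le c_1\lambda\|v\|^3\quad\forall v\in H_{\rm cone}(y),\ \forall y\in S.\tag{3.3}$$

On the other hand, with $\delta(w)=\min_i\|w-a_i\|$,

$$\max_i|P(w-a_i)|\ge c_2\,\delta(w)(1+\delta(w))\quad\forall w\in\mathbb R^2.\tag{3.4}$$

To see this, observe that the only common zeros of the three polynomials $P(\cdot-a_i)$ are $a_0,a_1,a_2$. At each of these points, two of the polynomials have linearly independent gradients. For large $w$ and $i=1,2$, one has $P(w)-P(w-a_i)=\partial_iP(w)+O(\|w\|)$, and the quadratic map $\nabla P$ vanishes only at $0$. These three facts and compactness give (3.4).

Let $w\notin S$ and $h=\operatorname{dist}(w,S)\le1$. Choose an integer $j\ge0$ with $\lambda^{1/2}<h\lambda^{-j}\le\lambda^{-1/2}$. Take a copy of $S$ of generation $j$ containing a point nearest to $w$, and let $\tilde w$ be the image of $w$ under the homothety that maps this copy onto $S$. Then

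$$\lambda^{1/2}\le\delta(\tilde w)\le\lambda^{-1/2}+2.$$

By (3.4), one of the three vertices $p\in S$ of the copy satisfies

$$\frac{|P(w-p)|}{\|w-p\|^3}\ge\frac{c_2\,\delta(\tilde w)}{8(1+\delta(\tilde w))^2}\ge c_3\lambda^{1/2}.$$

Moreover, $\|w-p\|\le(\lambda^{-1}+4\lambda^{-1/2})h$. If $c_3\lambda^{1/2}>c_1\lambda$, comparison with (3.3) gives (2.1) with an $\varepsilon$ depending only on $\lambda$.

Thus (1.3) at every point of this Cantor set forces $\Sigma(F)$ to be nowhere dense.

We next consider constraint systems $g(y)\in K$. Here no assumption on the geometry of the feasible set is needed. Call a closed convex set $K\subset\mathbb R^n$ *admissible* if it is a countable union of closed sets on each of which $z\mapsto T_K(z)$ has a closed graph.

Polyhedra, second-order cones, cones of positive semidefinite matrices, and finite products of these are admissible. Indeed, $T_K$ has a closed graph on the relative interior of each face of a polyhedron, on each of the three strata of a second-order cone, and on the positive semidefinite matrices of each fixed rank. All these pieces are $\sigma$-compact.

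**Theorem 3.5.** *Let $g:\mathbb R^m\to\mathbb R^n$ be of class $C^1$, let $K$ be admissible, and let $S=g^{-1}(K)$. Suppose that Guignard's qualification*

$$L(y):=\{v:\ \nabla g(y)v\in T_K(g(y))\}=\overline{\operatorname{co}}\;T_S(y)\tag{3.5}$$

*holds at every $y\in S$. Then each point $y$ of an open dense subset of $\partial S$ admits $\ell>0$ such that*

$$\operatorname{dist}(w,S)\le\ell\operatorname{dist}(g(w),K)\quad\text{for all }w\text{ near }y.\tag{3.6}$$

*Proof.* Put $F(x)=g^{-1}(K+x)$ and $x_0=0$. The $C^1$ diffeomorphism $(x,y)\mapsto(g(y)-x,y)$ maps $\operatorname{gph}F$ onto $K\times\mathbb R^m$. Hence $V(y)=L(y)=H_{\rm co}(y)$. Also, (3.6) is equivalent to $y\notin\Sigma(F)$. By Corollary 2.4(ii), it suffices to show that the tight points for $H_{\rm co}$ are residual.

Let $K_j$ be the closed sets from the definition of admissibility. The closed sets $A_j=\partial S\cap g^{-1}(K_j)$ cover $\partial S$, so the union of their interiors in $\partial S$ is open and dense. On $A_j$, the multifunction $L$ has a closed graph. Thus $\operatorname{dist}(v,L(\cdot))$ is lower semicontinuous there, and its discontinuities in the interior of $A_j$ form a meagre set. Using a countable dense set of vectors $v$, we find a residual set of points $y$ at which all the functions $\operatorname{dist}(v,L(\cdot))$, considered on the whole of $\partial S$, are continuous.

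Fix such a $y$ and take $p_k,v_k$ as in (3.1). The vector $v_k$ is polar to $T_S(p_k)$, and therefore to $L(p_k)$ by (3.5). Hence $\operatorname{dist}(v_k,L(p_k))=1$. Since $p_k\in\partial S$ and $p_k\to y$, every cluster point $v$ of $(v_k)$ satisfies $\operatorname{dist}(v,L(y))=1$. So $y$ is tight. ∎

**Remark 3.6.** For nonlinear programs, Guignard's condition is the weakest qualification ensuring multipliers for all differentiable objectives [7]. By Theorem 3.5, a $C^1$ system that has this property at all feasible points already has local error bounds on an open dense part of the boundary.

Admissibility cannot be omitted, even if (3.5) is strengthened to Abadie's condition.

**Example 3.7.** Let $S$ be the middle-thirds Cantor set, $g(y)=(y,y^2)$ and $K=\operatorname{co}g(S)$. Points of the parabola are extreme points of its epigraph, so $g^{-1}(K)=S$.

If $(a,b)$ is a bounded gap of $S$, the inequality $(y-a)(y-b)\ge0$ on $S$ is an affine inequality in $g(y)$, valid on $K$. It gives $L(a)\subset(-\infty,0]$ and $L(b)\subset[0,\infty)$. The inequalities $0\le y\le1$ act in the same way at $0$ and $1$. At all other points of $S$ we have $T_S(y)=\mathbb R$. Hence $L(y)=T_S(y)$ throughout $S$.

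At the midpoint $w$ of a gap of length $2h$, however, $\operatorname{dist}(w,S)=h$ and $\operatorname{dist}(g(w),K)\le h^2$. Thus (3.6) fails at every point of $S$.

## 4. CONVEX VALUES IN BANACH SPACES

In this section $Y$ is a separable Banach space and $S$ is convex. Then $T_S(y)=\overline{\operatorname{cone}}\,(S-y)$, so (1.3) and (1.4) coincide. The decisive condition is:

**(A)** *$S$ is contained in a closed affine subspace of finite codimension and has nonempty interior relative to that subspace.*

This condition always holds if $\dim Y<\infty$. It characterizes the closed convex sets that are compactly epi-Lipschitzian [5], although we shall not use that fact.

Under (A), denote the relative interior by $\operatorname{ri}S$ and put $\operatorname{rb}S=S\setminus\operatorname{ri}S$. In the proofs we translate $S$ so that $0\in\operatorname{ri}S$. We then write $Y=E\oplus M$, where $E$ is the subspace in (A) and $\dim M<\infty$. The corresponding decomposition of a vector is $w=w'+w''$.

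**Lemma 4.1.** *Assume* (A). *Every $y\in\operatorname{rb}S$ outside a set that is meagre in $\operatorname{rb}S$ has the following property. If a sequence satisfies (1.2) and $\|w_k''\|=o(\operatorname{dist}(w_k,S))$, then (1.3) fails at $y$.*

*Proof.* Let $y$ have the property in Lemma 2.1 with $A=\operatorname{rb}S$. Let $\mu$ be the Minkowski functional of $S$ in $E$, which is continuous. For large $k$ we have $w_k'\notin S$, since otherwise $\operatorname{dist}(w_k,S)\le\|w_k''\|$. As $w_k'\to y$, it follows that $\mu(w_k')=1+t_k$ with $t_k\to0^+$.

The points $p_k=w_k'/(1+t_k)$ lie in $\operatorname{rb}S$ and converge to $y$. From

$$\operatorname{dist}(w_k,S)\le t_k\|p_k\|+\|w_k''\|$$

we get $\operatorname{dist}(w_k,S)=O(t_k)$. Therefore

$$t_k^{-1}(x_k-x_0,\ w_k-p_k)\to(0,y),$$

and Lemma 2.1 gives $y\in V(y)$. By the Hahn-Banach theorem, there is a continuous linear functional on $E$ that is at most $1$ on $S$ and equals $1$ at $y$. Hence $y\notin\overline{\operatorname{cone}}\,(S-y)$. ∎

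**Theorem 4.2.** *For a nonempty closed convex set $S\ne Y$ in a separable Banach space $Y$, the following are equivalent:*

(i) *$S$ satisfies* (A).

(ii) *For every $F$ with $F(x_0)=S$, the points of $\Sigma(F)$ at which (1.3) holds form a meagre subset of $\partial S$.*

(iii) *There is no convex 1-Lipschitz function $\varphi:Y\to[0,\infty)$ with zero set $S$ for which the multifunction (2.3) satisfies (1.3) at every point of $S$ and $\Sigma(F)=\partial S$.*

*Proof.* (i)⇒(ii). If $M=\{0\}$, then $\partial S=\operatorname{rb}S$ and Lemma 4.1 applies.

Otherwise $\partial S=S$, and $\operatorname{ri}S$ is open and dense in $S$. Let $y\in\Sigma(F)\cap\operatorname{ri}S$ have the property in Lemma 2.1 with $A=S$, and take a sequence (1.2). For large $k$, the point $p_k=w_k'$ lies in $S$, so $t_k=\|w_k''\|\ge\operatorname{dist}(w_k,S)$. Along a subsequence, $w_k''/t_k$ converges to a unit vector $v\in M$. Lemma 2.1 gives $v\in V(y)$, while $T_S(y)=E$. Thus (1.3) fails at $y$.

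(ii)⇒(iii). This follows from Baire's theorem in $\partial S$.

(iii)⇒(i). Suppose that (A) fails, so that in particular $\partial S=S$. We construct a function excluded by (iii). Assume that $0\in S$, and let $E$ now denote the closed linear span of $S$. Since $Y/E$ is separable, there are $y_j^*\in Y^*$ with $E=\bigcap_j\ker y_j^*$. By the failure of (A), $S$ has empty interior in each of the subspaces $Y_k=\bigcap_{j\le k}\ker y_j^*$.

Let $(s_k)$ be a sequence in $S$ having every point of $S$ as a cluster point. As in the usual construction of quasi-relative interior points [4], put

$$q=\sum_k\lambda_ks_k\in S,\quad\text{where }\lambda_k>0,\quad\sum_k\lambda_k=1,\quad\sum_k\lambda_k\|s_k\|<\infty.$$

Choose

$$w_k\in Y_k\setminus S\quad\text{with}\quad\big\|w_k-\big((1-\tfrac1k)s_k+\tfrac1kq\big)\big\|<\frac1{k^2},$$

and set $\varepsilon_k=\operatorname{dist}(w_k,S)/k$. Every point of $S$ is a cluster point of $(w_k)$.

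Let $\varphi$ be the supremum of all 1-Lipschitz affine functions $a$ such that $a\le0$ on $S$ and $a(w_k)\le\varepsilon_k$ for all $k$. Then $\varphi$ is convex and 1-Lipschitz, $0\le\varphi\le\operatorname{dist}(\cdot,S)$, and $\varphi(w_k)\le\varepsilon_k$.

Write $\sigma(y^*)=\sup_{s\in S}\langle y^*,s\rangle$. Call $y^*$ *good* if $\sigma(y^*)<\infty$ and $\langle y^*,w_k\rangle\le\sigma(y^*)$ for all large $k$. Since the numbers $\varepsilon_k$ are positive, each good $y^*$ admits $c>0$ with

$$\varphi(w)\ge c\big(\langle y^*,w\rangle-\sigma(y^*)\big)\quad\forall w\in Y.\tag{4.1}$$

The functionals $\pm y_j^*$ are good, because $w_k\in Y_k$. Every $y^*$ with $\sigma(y^*)<\infty$ that does not vanish on $E$ is good as well. Indeed, such a functional is not constant on $S$, so $\gamma=\sigma(y^*)-\langle y^*,q\rangle>0$, and

$$\langle y^*,w_k\rangle\le\sigma(y^*)-\frac\gamma k+\frac{\|y^*\|}{k^2}.$$

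Every $w\notin S$ is strictly separated from $S$ by a good functional. If $w\notin E$, use one of the $\pm y_j^*$. If $w\in E$, any strictly separating functional is positive at $w$, and so does not vanish on $E$. By (4.1), the zero set of $\varphi$ is $S$.

In the same way, if $y\in S$ and $v\notin\overline{\operatorname{cone}}\,(S-y)$, there is a good $y^*$ with $\langle y^*,y\rangle=\sigma(y^*)$ and $\langle y^*,v\rangle>0$. Then (4.1) gives

$$\varphi(y+tv')\ge ct\langle y^*,v'\rangle\quad\forall t>0,\ \forall v'\in Y,$$

so $v\notin V(y)$ for the multifunction (2.3). Thus (1.3) holds at every point of $S$. Finally, for each $y\in S$, a subsequence of $(\varepsilon_k,w_k)$ satisfies (1.2). Hence $\Sigma(F)=S$. ∎

For example, the positive cone of $\ell^2$, and every nonempty compact convex subset of $\ell^2$, is the solution set of one Lipschitz convex inequality that satisfies Abadie's condition at every solution and has a local error bound at none.

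When (A) holds and the whole graph is convex, the conclusion can be sharpened.

**Theorem 4.3.** *Let $Y$ be a separable Banach space. Suppose that $\operatorname{gph}F$ is convex, that $S=F(x_0)$ satisfies* (A), *and that (1.3) holds at every point of $S$. Then $\Sigma(F)$ is contained in $\operatorname{rb}S$ and is nowhere dense in $\operatorname{rb}S$.*

*Proof.* We first show that, for some $\ell>0$,

$$\|w''\|\le\ell\|x-x_0\|\quad\forall(x,w)\in\operatorname{gph}F.\tag{4.2}$$

The closed convex cone $T=T_{\operatorname{gph}F}(x_0,0)$ contains both $\operatorname{gph}F-(x_0,0)$ and $\{0\}\times E$. Hence it contains $(x-x_0,w'')$ for every $(x,w)\in\operatorname{gph}F$. If (4.2) failed for every $\ell$, normalization and compactness in $M$ would give a unit vector $v\in M$ with $(0,v)\in T$. This contradicts $V(0)=E$.

For $w$ near a point of $\operatorname{ri}S$, we have $\operatorname{dist}(w,S)\le\|w''\|$. Thus (4.2) gives $\Sigma(F)\subset\operatorname{rb}S$. By (4.2), every sequence (1.2) also satisfies the additional hypothesis of Lemma 4.1. Therefore $\Sigma(F)$ is meagre in $\operatorname{rb}S$. Being closed, it is nowhere dense there. ∎

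Our last statement locates the failures of linear regularity that are possible under the conical hull intersection property, a phenomenon exhibited in [2].

**Corollary 4.4.** *Let $A_1,\dots,A_n\subset\mathbb R^m$ be closed convex sets with nonempty intersection $S$. Suppose that $T_S(y)=\bigcap_iT_{A_i}(y)$ for every $y\in S$. Then, outside a closed nowhere dense subset of $\operatorname{rb}S$, each $y\in S$ admits $\ell>0$ such that*

$$\operatorname{dist}(w,S)\le\ell\max_i\operatorname{dist}(w,A_i)\quad\text{for all }w\text{ near }y.$$

*Proof.* The case $S=\mathbb R^m$ is trivial. Otherwise, take $F(x_1,\dots,x_n)=\bigcap_i(A_i+x_i)$ with the origin as base point. The graph of $F$ is convex, and $V(y)=\bigcap_iT_{A_i}(y)$. The stated inequality is equivalent to $y\notin\Sigma(F)$. Apply Theorem 4.3. ∎
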